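# The Cost of a Gradient Step for Polynomial Regression over Cyclic Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Abo Khamis, Ngo, Nguyen, Olteanu and Schleich train degree-$d$ polynomial regression with categorical features over a join by precomputing a sparse covariance tensor. For relations of size $N$, a gradient step then takes up to $N^{2d}$ operations, although the model has only $O(N^d)$ parameters.

We determine how far monotone (subtraction-free) computation can improve this, with unlimited preprocessing of the database. Over joins of fractional hypertree width at most $w>1$, the optimal worst-case exponent of $N$ is
$$d+\Theta\big(w\log(1+\delta d/w)\big),\qquad \delta=\min\{1,w-1\}.$$
When $\delta d\le w$, which covers quadratic models at every width, the exponent is exactly $d\min\{w,2\}$. Thus exponent $4$ is optimal for quadratic models already at width $2$. For fixed width and growing degree, the exponent drops from $2d$ to $d+\Theta(\log d)$. The lower bounds use no complexity hypothesis. Extending the logarithmic one to circuits with subtraction would prove that the matrix multiplication exponent exceeds $2$.

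## 1 Introduction

A training set defined by a join can be much larger than the database that defines it. The framework of Abo Khamis et al. [1] avoids listing it. It computes the covariance matrix $\Sigma$ by aggregate queries and then runs gradient descent, where each step multiplies $\Sigma$ by the parameter vector $\theta$.

With categorical features, $\Sigma$ is itself large. In a model of degree $d$, a block of $\Sigma$ is an aggregate with up to $2d$ group-by variables. For a join of fractional hypertree width $w$, the worst-case bounds of [1, §4] are $\tilde O(N^{w+2d-1})$ for precomputation and $O(N^{2d})$ per step.

Yet $\Sigma$ is determined by only $O(N)$ tuples. One might hope that a better factorization of it brings the cost of a step down to the model size $N^d$, or at least to $N^{d+f(w)}$ for some function $f$. We show that for subtraction-free computation both hopes fail at every width $w>1$.

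### Contributions

Our lower bounds allow any monotone arithmetic circuit for $\theta\mapsto\Sigma\theta$, chosen after seeing the database. This covers the method of [1], variable elimination in any order, partitioning of the data, and any collection of materialized views with nonnegative weights.

| Regime | Exponent per step in [1] | Optimal monotone exponent |
|---|---|---|
| $1<w\le2$ and $d\le w/(w-1)$ | $2d$ | exactly $wd$ |
| $w\ge2$ and $d\le w$ | $2d$ | exactly $2d$ |
| fixed $w>1$ and $d\to\infty$ | $2d$ | between $d+(1-o(1))\,w\log_3d$ and $d+w\log_2d+O(1)$ |

There are three technical contributions.

First, we construct joins of small width whose covariance matrices require $N^{d+\Omega(\log d)}$ monotone operations. The key lemma shows that every path through a circuit for such a matrix induces a *path* decomposition of a graph of our choice. The width of the query, in contrast, is governed by a *tree* decomposition of that graph.

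Second, we embed norm graphs in covariance matrices with an arbitrarily small loss in width. This gives the exact exponents in the table.

Third, we give an algorithm that never builds $\Sigma$ and matches the logarithmic lower bound up to a constant factor in the second term. For fixed regularization, it lowers the exponent of the whole training task from $w+2d-1$ to at most $d+w\log_2d+3w$.

### Organization

Section 2 recalls width measures. Section 3 defines the problem and states the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses earlier work, and Section 7 lists open problems. The remaining proofs are in the appendix.

## 2 Preliminaries

We use data complexity: the query and the degree are fixed, and $N$ bounds the size of every relation. The notation $\tilde O$ hides powers of $\log N$. Arithmetic operations have unit cost.

Let $Q$ be a natural join query with nonempty result $D$. A *tree decomposition* of $Q$ is a tree whose nodes carry sets of variables, called bags. The variables of each relation lie together in some bag, and the bags containing any one variable form a nonempty subtree. The same definition applies to graphs and constraint systems. A *path decomposition* is a tree decomposition whose tree is a path.

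For a set $X$ of variables, $\rho^*(X)$ is the least total weight of a nonnegative weighting of the relations that covers each variable of $X$ with weight at least $1$. We have $\mathrm{fhtw}(Q)\le w$ if some tree decomposition satisfies $\rho^*(X)\le w$ for all bags $X$. The join of the projections of the relations onto such a bag has at most $N^w$ tuples and can be computed in time $\tilde O(N^w)$ [2, 3].

## 3 Problem formulation

Let $V$ be a set of variables of $Q$, used as categorical features, and let $y$ be the response. Each feature has at most $N$ categories, which we number within $[N]$. The degree-$d$ feature map $h$ has a coordinate for every set $S\subseteq V$ with $|S|\le d$ and every assignment $s$ to $S$. On a tuple $\mathbf x\in D$, this coordinate is $1$ if $\mathbf x_S=s$ and $0$ otherwise. As in [1], the objective and its gradient are
$$J(\theta)=\frac1{2|D|}\sum_{\mathbf x\in D}\big(\langle\theta,h(\mathbf x)\rangle-y\big)^2+\frac\lambda2\|\theta\|^2,\qquad \nabla J(\theta)=\Sigma\theta+\lambda\theta-\mathbf c.$$
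Here $\Sigma$ and $\mathbf c$ are the averages of $h(\mathbf x)h(\mathbf x)^\top$ and $y\,h(\mathbf x)$ over $D$. The matrix $\Sigma$ has a constant number of blocks
$$\sigma_{S,T}(s,t)=\frac{|\{\mathbf x\in D:\ \mathbf x_S=s,\ \mathbf x_T=t\}|}{|D|}.$$
Given $\mathbf c$ and $\Sigma\theta$, the rest of a gradient step takes $O(N^d)$ operations.

**Definition 1.** A *monotone circuit* has the entries of $\theta$ and nonnegative real constants as inputs, and binary $+$ and $\times$ gates. The exponent of $(Q,V,d)$ is the infimum of all $\gamma$ such that, for every database, some monotone circuit of size $O(N^\gamma)$ computes $\theta\mapsto\Sigma\theta$. We write $\tau(w,d)$ for the supremum of these exponents over all $Q$ with $\mathrm{fhtw}(Q)\le w$ and all $V$.

Throughout, $w>1$ is real, $d\ge1$ is an integer, and
$$\delta=\min\{1,w-1\},\qquad \xi=\delta d/w.$$

**Theorem 3.1.**

*(a) If $\xi\le1$, then $\tau(w,d)=d+\delta d=d\min\{w,2\}$.*

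*(b) If $\xi\ge1$, then $d+w\le\tau(w,d)\le d+w(\lceil\log_2\xi\rceil+2)$.*

*(c) If $\xi\ge3$, then $\tau(w,d)\ge d+w\big(\log_3\xi-2\log_3\log_3\xi-O(1)\big)$.*

*Hence $\tau(w,d)=d+\Theta(w\log(1+\xi))$. The hidden constants are absolute.*

Since $\tau$ is a supremum, a lower bound $\tau\ge\gamma$ provides, for every $\varepsilon>0$, a fixed query that needs size $N^{\gamma-\varepsilon}$ on infinitely many databases.

**Example 1.** Part (a) applies to $d=2$ at every width. At width $3/2$, the width of a triangle, the bounds of [1] are $\tilde O(N^{4.5})$ for precomputation and $O(N^4)$ per step, whereas $\tau(3/2,2)=3$. At width $2$ we have $\tau(2,2)=4$, so the per-step exponent of [1] is optimal among monotone methods. ∎

## 4 Gradient computation without the covariance tensor

### 4.1 Tree kernels

Put $M=N^w$.

**Definition 2.** A *tree kernel* consists of the following data.

- A fixed tree. Each node $u$ has a set $\Omega_u$ of at most $M$ states and a weight function $\psi_u$ on them.
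- For each edge, a key function on the states of each endpoint. Two adjacent states are *compatible* if their keys are equal.
- $a$ input terminals and $b$ output terminals. A terminal sits at a node $u$ and is a function $\Omega_u\to[N]$.

It defines an $N^b\times N^a$ matrix $K$. The entry $K(s,t)$ is the sum of $\prod_u\psi_u(z_u)$ over all compatible choices of states $(z_u)$ on which the output terminals take the values $s$ and the input terminals take the values $t$.

Every block $\sigma_{S,T}$ is a tree kernel with $a=|T|$ and $b=|S|$. Take a tree decomposition of width at most $w$, and let $\Omega_u$ be the join of the projections onto bag $u$. The keys are the projections onto intersections of adjacent bags. Compatible choices of states then correspond bijectively to tuples of $D$. Place each terminal at a bag containing its feature. All weights are $1$, except at one node, where they are $1/|D|$. Building this kernel and sorting its states by key takes time $\tilde O(N^w)$.

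Variable elimination gives two bounds, proved in Appendix A.

**Lemma 4.1.** *A tree kernel can be applied to a vector (i) with $O(MN^{a+b})$ operations, and (ii) with $O(M^{\max\{a,b,1\}})$ operations.*

### 4.2 Halving the number of terminals

Fixing the state of one node splits a kernel into a Kronecker product of smaller kernels. We may apply these in any order, and a suitable order keeps every intermediate tensor small.

**Proposition 4.2.** *Let $\ell\ge0$ be an integer. If $a+b\le2^{\ell+1}w/\delta$, then a tree kernel can be applied with $O(N^{\max\{a,b\}}M^{\ell+2})$ operations.*

*Proof.* Let $\ell=0$. If $w\ge2$, then $\min\{a,b\}\le w$ and Lemma 4.1(i) suffices. If $w<2$, then $(w-1)\max\{a,b\}\le2w$ and Lemma 4.1(ii) suffices.

Let $\ell\ge1$. Choose a node $u$ whose removal leaves components with at most half of the terminals each. For every state $z\in\Omega_u$, do the following.

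1. At the neighbours of $u$, give weight zero to the states incompatible with $z$. Component $i$ is now a tree kernel $K_i$, with $a_i$ inputs and $b_i$ outputs.
2. Take the slice of the input tensor in which the input terminals at $u$ have the values given by $z$.
3. Apply each $K_i$ along its own modes, in order of increasing $b_i-a_i$.
4. Multiply by $\psi_u(z)$, and add the result to the slice of the output selected by $z$.

In step 3 the number of modes first decreases and then increases, so it never exceeds $\max\{a,b\}$. If $o_i$ other modes are present when $K_i$ is applied, then
$$o_i+\max\{a_i,b_i\}\le\max\{a,b\}.\tag{1}$$
By induction, the $N^{o_i}$ applications of $K_i$ cost $O(N^{\max\{a,b\}}M^{\ell+1})$ in total. There are at most $M$ states $z$. ∎

Every block of $\Sigma$ has $a,b\le d$. Lemma 4.1(ii) and Proposition 4.2 therefore give the following.

**Theorem 4.3.** *Let $\mathrm{fhtw}(Q)\le w$ and $\ell=\max\{0,\lceil\log_2\xi\rceil\}$. After $\tilde O(N^w)$ preprocessing, $\Sigma\theta$ can be computed with $O(N^\gamma)$ operations, where*
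$$\gamma=\min\{wd,\ d+w(\ell+2)\}.$$
*For each database, the computation is a monotone circuit in $\theta$.*

**Corollary 4.4.** *For fixed $\lambda>0$ and $0<\varepsilon\le1/2$, a vector $\theta$ with $J(\theta)-\min J\le\varepsilon\,(J(0)-\min J)$ can be computed from the database with $\tilde O(N^\gamma\log(1/\varepsilon))$ operations.*

## 5 Lower bounds

### 5.1 Introduction to the main ideas

In a finite field $F$ of odd order, the parabola $P=\{(a,a^2):a\in F\}$ is a Sidon set: a nonzero vector has at most one representation as a difference of two points of $P$. Indeed, $a-a'\ne0$ and $a^2-a'^2$ determine $a+a'$, and hence $a$ and $a'$. Since $(s-t)-(s'-t)=(s-t')-(s'-t')$, all nonempty $A,B\subseteq F^2$ satisfy
$$A-B\subseteq P\quad\Longrightarrow\quad|A|=1\ \text{ or }\ |B|=1.\tag{2}$$

**Example 2.** Join the relations $\{(a,s_1,t_1):s_1=t_1+a\}$ and $\{(a,s_2,t_2):s_2=t_2+a^2\}$. The block with rows $(s_1,s_2)$ and columns $(t_1,t_2)$ is positive exactly where $s-t\in P$. It has $|F|^3$ positive entries. By (2) it has no positive $2\times2$ submatrix, so a monotone circuit cannot share partial sums between rows. ∎

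The relations in this example are too large, since they have $|F|^2$ tuples while a feature has only $|F|$ categories. We shrink them by doing arithmetic on short digits, which makes the query cyclic. We then replace $P$ by harder sets of shifts.

### 5.2 From circuits to rectangles

A *network* for a nonnegative matrix $K$ is a directed acyclic graph with a designated source for each column and a designated sink for each row. It must have a path from $t$ to $s$ exactly when $K(s,t)>0$.

**Lemma 5.1.** *If a monotone circuit of size $C$ computes $\Sigma\theta$, then every block of $\Sigma$ has a network with at most $2C+N^d$ arcs.*

For a vertex $g$ of a network, let $B(g)$ be the set of columns that reach it and $A(g)$ the set of rows that it reaches. Then $A(g)\times B(g)$ lies in the support of $K$. The *rectangle of an arc* $g\to g'$ is $A(g')\times B(g)$. It also lies in the support, and it contains the endpoints of every source–sink path through the arc. This gives the classical counting principle [4, 5]:

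> (∗) If every source–sink path has an arc whose rectangle has at most $\alpha$ entries, then the network has at least $|\mathrm{supp}\,K|/\alpha$ arcs.

### 5.3 From digit systems to queries

Fix a large integer $k$ and put
$$m=\lfloor wk\rfloor,\qquad\kappa=\min\{k,\ m-k-1\}.$$
Then $\kappa\le m/2$. As $k\to\infty$, we have $m/k\to w$ and $\kappa/k\to\delta$. Our databases are indexed by odd primes $p$ and have $N=p^k$.

**Definition 3.** A *digit system* consists of variables over $\mathbb F_p$, called digits, and constraints on at most three digits each. It comes with a tree decomposition whose bags have at most $m$ digits. Some $L$ digits are *outputs*. They are partitioned into $d$ possibly empty *chunks*, each of at most $\kappa$ digits and each contained in a bag. Only the contents of the constraints may depend on $p$. The *output set* $W\subseteq\mathbb F_p^L$ is the projection of the solutions onto the outputs.

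A *$W$-shift matrix* is a nonnegative matrix with rows and columns indexed by $\mathbb F_p^{dk}$ whose support is $\{(s,t):s-t\in W\times\{0\}\}$. It has $p^{dk}|W|$ positive entries. On any nonempty rectangle in its support, the last $dk-L$ coordinates of $s$ and $t$ are constant.

**Lemma 5.2.** *For every digit system there is a query $Q$ with $\mathrm{fhtw}(Q)\le w$ and $2d$ categorical features that has the following property. For each $p$ there is a database, with relations of size at most $p^k$, on which one block of $\Sigma$ is a $W$-shift matrix.*

**Lemma 5.3.** *Let $X$ be a set of digits in a common bag, and let $f_1,\dots,f_j$ be polynomials in $X$ whose degrees are bounded independently of $p$. One can add digits constrained to equal $f_1,\dots,f_j$ by attaching a path of bags of size at most $|X|+j+2$. The last bag contains all $j$ results, and the old digits are not further constrained.*

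These three lemmas are proved in Appendix B.

### 5.4 The exact exponent for low degree

We use the following theorem of Kollár, Rónyai and Szabó [6]. Let $L\ge2$, and let $\mathrm{Nm}:\mathbb F_{p^L}\to\mathbb F_p$ be the field norm. For distinct $t_1,\dots,t_L\in\mathbb F_{p^L}$, at most $L!$ elements $s$ satisfy $\mathrm{Nm}(s-t_j)=1$ for all $j$.

**Theorem 5.4.** $\tau(w,d)\ge d+\min\{\delta d,\ w\}$.

*Proof.* Let $L=\min\{d\kappa,\ m-3\}$. Put $L$ output digits in one bag, split them into $d$ chunks of size at most $\kappa$, and read them as an element $v\in\mathbb F_{p^L}$. The norm is a polynomial of degree $L$ in these digits. Compute it by Lemma 5.3, and constrain it to equal $1$. The bags have at most $L+3\le m$ digits, and
$$|W|=\frac{p^L-1}{p-1}\ge p^{L-1}.$$

Consider a source–sink path in a network for a $W$-shift matrix. Take its last arc $g\to g'$ with $|B(g)|<L$. Such an arc exists, because the first arc qualifies. If $g'$ is the sink, then $|A(g')|=1$. Otherwise $|B(g')|\ge L$, and the cited theorem gives $|A(g')|\le L!$.

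By (∗), the network has at least $p^{dk+L-1}/(L\cdot L!)$ arcs. Lemmas 5.1 and 5.2 give $\tau(w,d)\ge d+(L-1)/k$. Now let $k\to\infty$. ∎

### 5.5 The logarithmic term

The previous construction keeps the whole shift in one bag, so it cannot pass the exponent $d+w$. We now spread the shift over a graph.

Let $\Gamma=(Z,E)$ be a graph without isolated vertices, with its edges oriented arbitrarily. Let $\beta\ge1$ be an integer with $4\beta|E|\le dk$. Identify $\mathbb F_p^\beta\times\mathbb F_p^\beta$ linearly with the field $F$ of order $p^{2\beta}$. A labelling $z:Z\to\mathbb F_p^\beta$ gives each edge $e=uv$ the value $z_e=(z_u,z_v)\in F$. Define
$$W_\Gamma=\big\{\,(z_e,\ z_e^2)_{e\in E}\ :\ z\text{ is a labelling}\,\big\}.$$
Distinct labellings give distinct vectors, so $|W_\Gamma|=p^{\beta|Z|}$.

**Lemma 5.5.** *Suppose every path decomposition of $\Gamma$ has a bag with at least $\pi$ vertices. Then every network for a $W_\Gamma$-shift matrix has at least $p^{dk+\beta\pi}$ arcs.*

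*Proof.* We first bound the size of a rectangle, and then find a small rectangle on every path.

*Rectangles.* Let $A\times B$ be a nonempty rectangle in the support. Each $(s,t)\in A\times B$ determines a labelling $z(s,t)$. Let $A_e,B_e\subseteq F^2$ be the projections of $A$ and $B$ onto the coordinates of edge $e$. Call $e$ *finished* if $|A_e|=1$ and *unstarted* if $|B_e|=1$. Since $A_e-B_e\subseteq P$, (2) shows that every edge has at least one of these properties.

Let $X$ be the set of vertices incident both to a finished edge and to an unstarted edge, where the two edges may coincide. We claim that
$$|A|\,|B|\le p^{\beta(|Z|-|X|)}.\tag{3}$$
On the rectangle, the value $z_e$ of a finished edge depends only on $t$, and that of an unstarted edge depends only on $s$. The label of a vertex of $X$ therefore depends only on $s$ and also only on $t$, so it is constant.

Moreover, the map $(s,t)\mapsto z(s,t)$ is injective on the rectangle. The labelling determines $s-t$, and in each coordinate at least one of $s$ and $t$ is constant. This proves (3).

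*Paths.* Let $g_0,\dots,g_n$ be a source–sink path. For $1\le i\le n$, let $X_i$ be the set $X$ for the rectangle $A(g_i)\times B(g_{i-1})$ of the $i$-th arc. We show that $X_1,\dots,X_n$ is a path decomposition of $\Gamma$.

Along the path, $A(g_i)$ shrinks and $B(g_i)$ grows. So the set of finished edges grows and the set of unstarted edges shrinks. For each vertex $u$, the set $\{i:u\in X_i\}$ is thus the intersection of a suffix and a prefix, which is an interval.

Now fix an edge $e$. It is unstarted at $i=1$, because $|B(g_0)|=1$. Let $i$ be the last index at which it is unstarted. If $i=n$, then $e$ is also finished at $i$, because $|A(g_n)|=1$. If $i<n$, then $|B(g_i)_e|>1$, and (2) applied to $A(g_i)\times B(g_i)$ gives $|A(g_i)_e|=1$. In both cases $e$ has both properties at $i$, so both its endpoints lie in $X_i$.

Hence $|X_i|\ge\pi$ for some $i$. By (3), the rectangle of that arc has at most $p^{\beta(|Z|-\pi)}$ entries. The support has $p^{dk+\beta|Z|}$ entries, and (∗) completes the proof. ∎

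Let $\Gamma_{H,r}$ be the Cartesian product of the complete ternary tree with $H$ levels and the clique $K_r$. Its vertices are the pairs $(u,i)$, where $u$ is a tree node and $i\in[r]$. The vertices with the same $u$ form a clique, and $(u,i)$ is adjacent to $(u',i)$ for every tree edge $uu'$. The next lemma is proved in Appendix B.

**Lemma 5.6.** *The graph $\Gamma_{H,r}$ has at most $3^Hr^2/2$ edges and a tree decomposition with bags of size at most $r+1$. Each of its path decompositions has a bag of size at least $rH$.*

**Theorem 5.7.** *If $H\ge1$ and $r\ge4$ are integers with $3^Hr^2\le\xi$, then*
$$\tau(w,d)\ge d+wH\,\frac r{r+1}.$$

*Proof.* Let $\Gamma=\Gamma_{H,r}$ and $\beta=\lfloor m/(r+1)\rfloor$. We build a digit system with output set $W_\Gamma$. Give each vertex $\beta$ unconstrained digits. The tree decomposition of Lemma 5.6 then has at most $m$ digits per bag.

For each edge $e$, the $4\beta$ coordinates of $(z_e,z_e^2)$ are polynomials of degree at most two in $2\beta$ digits that share a bag. Split these coordinates into $\lceil4\beta/\kappa\rceil$ chunks of size at most $\kappa$. Compute each chunk on its own path of bags, using Lemma 5.3. For large $k$, the new bags have size at most
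$$2\beta+\kappa+2\le\tfrac25m+\tfrac12m+2\le m.$$

As $k\to\infty$, the ratio $4\beta/\kappa$ tends to $4w/((r+1)\delta)$, which is less than $w/\delta$. Also $w/\delta>1$. For large $k$, the total number of chunks is therefore at most
$$\frac{3^Hr^2}2\cdot\frac{2w}\delta\le\frac{\xi w}\delta=d.$$
Add empty chunks to reach exactly $d$.

Lemmas 5.1, 5.2, 5.5 and 5.6 now give a query of width at most $w$ whose circuits have size $\Omega(p^{dk+\beta rH})$ when $N=p^k$. Finally, $\beta/k\to w/(r+1)$ as $k\to\infty$. ∎

*Proof of Theorem 3.1.* Storing $\Sigma$ gives $\tau\le2d$, and Theorem 4.3 gives the other upper bounds. Theorem 5.4 gives the lower bounds in (a) and (b).

Part (c) follows from (b) when $\xi$ is bounded. For large $\xi$, take $r=\lceil\log_3\xi\rceil$ and $H=\lfloor\log_3(\xi/r^2)\rfloor$ in Theorem 5.7. Then $H\le r$, so $Hr/(r+1)\ge H-1$. ∎

### 5.6 Discussion

**Approximation and point evaluation.** The proofs use only the support of $\Sigma$. The lower bounds therefore survive if each entry is multiplied by an arbitrary positive factor. They also hold for the quadratic form $\theta^\top\Sigma\theta$ used in line search. Reverse-mode differentiation [7] turns a monotone circuit for this form into a monotone circuit for $2\Sigma\theta$ that is larger by only a constant factor.

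**The role of subtraction.** The restriction to monotone circuits matters. Our hard blocks are convolutions, which the fast Fourier transform applies with $\tilde O(N^d)$ operations after preprocessing. There is also an obstacle that applies to every choice of instances. Let $\omega$ be the exponent of matrix multiplication over the reals.

**Proposition 5.8.** *Let $\mathrm{fhtw}(Q)\le w$ and $\varepsilon>0$. For every database, an arithmetic circuit with real constants and size $O(N^{\omega d/2+w+\varepsilon})$ computes $\Sigma\theta$.*

For unrestricted circuits, any lower bound with exponent above $d+w$ would thus imply $\omega>2$.

## 6 Related work

The closest work is [1], whose worst-case bounds in $N$, $w$ and $d$ are the best we know of for polynomial regression over general cyclic joins. Those bounds also adapt to the number of nonzero entries of $\Sigma$, so they can be smaller than ours on sparse instances. Pushing matrix–vector products through joins is an established technique [8, 9], and Li, Chen and Kumar [10] extend it to pairwise feature interactions. Jayaram, Samadian, Woodruff and Ye [11] use sketching to speed up linear and ridge regression over joins.

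Our algorithm combines variable elimination [12], conditioning on balanced separators as in Darwiche's recursive conditioning [13], and mode-by-mode multiplication by a Kronecker product, which also appears in [1, Appendix B]. The ordering behind (1) is what keeps the leading term at $d$.

Komarath, Pandey and Rahul [14] show that treewidth and pathwidth determine the size of monotone circuits and monotone branching programs, respectively, for homomorphism polynomials. We borrow their idea of reading a decomposition off a computation. Fan, Koutris and Zhao [15] prove circuit lower bounds for sum-product queries. In both works the tuples of the database are inputs to the circuit. Here the database is fixed and every function of it is free, so those bounds do not apply. In addition, Lemma 5.5 obtains *pathwidth* as a lower bound for general monotone circuits.

Counting rectangles to bound monotone linear circuits goes back to Nechiporuk [4]. Sidon sets and norm graphs are standard sources of hard matrices for this method [5, 6]. What Theorem 5.4 adds is their realization as covariance blocks at optimal width. Lemma 5.6 adapts the classical three-branch argument for the pathwidth of trees [16].

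Lower bounds for cyclic queries have often been based on the hyperclique hypothesis, which was recently refuted [17, 18]. Our bounds are unaffected, since they restrict the model of computation and assume no hypothesis.

## 7 Open Problems

The coefficient of $w\log_2d$ remains undetermined between $1/\log_23$ and $1$. These two values reflect the pathwidth and the treedepth of trees. Our algorithm pays for treedepth because it must be free to apply the shrinking factors first. Can it keep the intermediate tensors small while paying only for pathwidth?

With subtraction allowed, is the exponent $d+O(w)$ achievable without assuming $\omega=2$?

Finally, our lower bounds concern a gradient step at an arbitrary parameter vector. They leave open the complexity of finding the minimizer of $J$ by other means.

## Appendix A. Missing details from Section 4

*Proof of Lemma 4.1.* Given a function on $\Omega_u$ and a neighbour $u'$, we can compute for all $z'\in\Omega_{u'}$ its sum over the states compatible with $z'$. Grouping by key does this with $O(M)$ operations. Call this *passing a message*.

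(i) For each pair $(s,t)$, give weight zero to the states that disagree with it, and pass messages towards a root. This computes $K(s,t)$ with $O(M)$ operations.

(ii) Let $I$ and $O$ be sets of nodes, and let $f$ be a function of the states at $I$. We show that
$$g(z_O)=\sum_{\text{compatible }z\text{ extending }z_O}f(z_I)\prod_u\psi_u(z_u)$$
can be tabulated with $O(M^n)$ operations, where $n=\max\{|I|,|O|,1\}$.

We use induction on the number of nodes. The case of one node is immediate. Otherwise pick a leaf $u$, with neighbour $u'$. If $n=1$, pick it outside $I\cap O$, which is possible because there are at least two leaves. There are four cases.

- **$u\notin I\cup O$.** Pass $\psi_u$ as a message, multiply it into $\psi_{u'}$, and delete $u$.
- **$u\in I\setminus O$.** Sum $\psi_u(z_u)f(z_I)$ over the states $z_u$ compatible with $z_{u'}$. This costs one message for each assignment to $I\setminus\{u\}$, hence $O(M^{|I|})$ in total. The result is a function of the states at $(I\setminus\{u\})\cup\{u'\}$. Delete $u$ and recurse with this input.
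- **$u\in O\setminus I$.** Delete $u$, and recursively compute $g'$ for the output set $(O\setminus\{u\})\cup\{u'\}$. If $u'\notin O$, then $g$ is $\psi_u(z_u)$ times the sum of $g'$ over the states $z_{u'}$ compatible with $z_u$. If $u'\in O$, then $g$ is $\psi_u(z_u)g'$ when $z_u$ and $z_{u'}$ are compatible, and $0$ otherwise. Either way the extra cost is $O(M^{|O|})$.
- **$u\in I\cap O$.** Here $n\ge2$. For each state $z_u$, give weight zero to the incompatible states of $u'$. Recurse on the corresponding slice of $f$, with $u$ removed from the tree, from $I$ and from $O$, and multiply the result by $\psi_u(z_u)$. The cost is $M\cdot O(M^{n-1})$.

Now let $I$ and $O$ be the nodes carrying input and output terminals. Let $f$ be the input tensor evaluated at the values of the input terminals. Summing $g$ according to the values of the output terminals gives the required product. These conversions also cost $O(M^{\max\{a,b,1\}})$, since $N\le M$. ∎

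*Proof of Corollary 4.4.* Each block of $\mathbf c$ is a tree kernel with no input terminals, in which one weight function is multiplied by $y$. So $\mathbf c$ can be computed with $O(N^\gamma)$ operations.

Let $\mu$ be the number of sets $S\subseteq V$ with $|S|\le d$. Then $\|h(\mathbf x)\|^2=\mu$, so the Hessian $\Sigma+\lambda I$ has its spectrum in $[\lambda,\lambda+\mu]$. Gradient descent from $0$ with step size $1/(\lambda+\mu)$ needs $O((1+\mu/\lambda)\log(1/\varepsilon))$ steps. Apply Theorem 4.3 to each step. ∎

## Appendix B. Missing details from Section 5

*Proof of Lemma 5.1.* Set the inputs outside the columns of the block to zero, and keep only the outputs for its rows. For a gate $g$, write $g^0$ and $g^1$ for the constant and linear parts of its polynomial. Then
$$(f+g)^1=f^1+g^1,\qquad(fg)^1=g^0f^1+f^0g^1.$$
So the linear part at each gate is a nonnegative combination of the linear parts at its two predecessors. Keep the arcs with positive coefficient, and attach a new sink to each output. The entry $(s,t)$ of the block is then a sum of positive terms, one for each path from $t$ to $s$. ∎

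*Proof of Lemma 5.2.* We extend the digit system and its tree decomposition in three steps.

*Shifts.* Let chunk $i$ consist of the digits $v_{i,1},\dots,v_{i,c}$, where $c\le\kappa$. Add unconstrained digits $t_{i,1},\dots,t_{i,k}$. For $j\le c$, add a digit $s_{i,j}$ with the constraint $s_{i,j}=t_{i,j}+v_{i,j}$. For $j>c$, let $s_{i,j}$ be another name for $t_{i,j}$. To a bag containing the chunk, attach the path of bags
$$\{t_{i,1},\dots,t_{i,k}\}\cup\{s_{i,1},\dots,s_{i,j}\}\cup\{v_{i,j},\dots,v_{i,c}\},\qquad j=1,\dots,c.$$
Each has $k+c+1\le m$ digits, and the $j$-th bag covers the $j$-th constraint. If $c=0$, attach the single bag $\{t_{i,1},\dots,t_{i,k}\}$ anywhere.

*Relations on digits.* Make every constraint a relation, of size at most $p^3\le p^k$. For every bag with $n\ge k$ digits, add the full relation $\mathbb F_p^k$ on each of its $k$-subsets. Giving each of these weight $1/\binom{n-1}{k-1}$ shows that the bag has $\rho^*\le n/k\le w$. Cover each smaller bag by a single full relation. The full relations do not change the set of solutions.

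*Features.* Add variables $S_i$ and $T_i$, with relations of size $p^k$ expressing
$$S_i=(s_{i,1},\dots,s_{i,k}),\qquad T_i=(t_{i,1},\dots,t_{i,k}).$$
The variables of each such relation form a new bag with $\rho^*=1$. Attach it to the last bag of path $i$, which contains all its digits. Finally, add the response as a unary relation with one tuple, in a bag of its own.

The resulting query is independent of $p$ and has $\mathrm{fhtw}\le w$. Its tuples correspond to pairs consisting of a solution of the digit system and an arbitrary $t\in\mathbb F_p^{dk}$. Order the coordinates so that the shifted ones come first. A solution with output $v$ then gives $s=t+(v,0)$. Hence the block with rows $(S_1,\dots,S_d)$ and columns $(T_1,\dots,T_d)$ is a $W$-shift matrix. ∎

*Proof of Lemma 5.3.* To compute one polynomial, start with a digit $\sigma$ constrained to be $0$. For every monomial up to the degree bound, including those with coefficient zero, do the following.

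1. Introduce a digit $\nu$ constrained to equal the coefficient.
2. For each factor $x$ of the monomial, introduce a digit $\nu'=\nu x$, which replaces $\nu$.
3. Introduce a digit $\sigma'=\sigma+\nu$, which replaces $\sigma$, and drop $\nu$.

Each new digit takes one new bag, containing $X$ and at most three working digits. Only the contents of the constraints depend on $p$. Compute the $j$ polynomials in turn, keeping the earlier results in all later bags. The bags then have size at most $|X|+(j-1)+3$. ∎

*Proof of Lemma 5.6.* The tree has fewer than $3^H/2$ nodes. Each accounts for at most $\binom r2+r\le r^2$ edges.

For the tree decomposition, give each tree node $u$ the bag $\{u\}\times[r]$. Subdivide each tree edge $uu'$ by the bags
$$\{(u,i):i\ge j\}\cup\{(u',i):i\le j\},\qquad j=1,\dots,r.$$

For the last claim, let $X_1,\dots,X_n$ be a path decomposition, and use induction on $H$. For $H=1$ the graph is a clique, which must lie in one bag.

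For $H>1$, the subtrees of the root give three copies $\Gamma^1,\Gamma^2,\Gamma^3$ of $\Gamma_{H-1,r}$. By induction, and after renaming the copies, there are indices $i_1\le i_2\le i_3$ such that $X_{i_j}$ contains at least $r(H-1)\ge r$ vertices of $\Gamma^j$.

The graph $\Gamma'=\Gamma_{H,r}-\Gamma^2$ is the product of a tree $\mathcal T'$ with $K_r$. Suppose that $Y=X_{i_2}\cap\Gamma'$ has fewer than $r$ vertices. Then $Y$ misses some copy $\mathcal T'\times\{i\}$. Every vertex of $\Gamma'$ lies in this copy or is adjacent to it, so $\Gamma'-Y$ is connected. It meets both $X_{i_1}$ and $X_{i_3}$, because each of these has at least $r$ vertices in $\Gamma'$. The bags meeting a connected subgraph form an interval, so $\Gamma'-Y$ also meets $X_{i_2}$. This contradicts the definition of $Y$. Therefore $|X_{i_2}|\ge r(H-1)+r$. ∎

*Proof of Proposition 5.8.* For each block, perform one splitting step from the proof of Proposition 4.2. For each of the at most $N^w$ states, store the matrices $K_i$ as constants of the circuit. Applying $K_i$ is then a product of an $N^{b_i}\times N^{a_i}$ matrix and an $N^{a_i}\times N^{o_i}$ matrix.

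The choice of the splitting node gives $a_i+b_i\le d$, and (1) gives $o_i+a_i\le d$ and $o_i+b_i\le d$. Write these three numbers in increasing order as $n_1\le n_2\le n_3$. Then $n_2+n_3\le d$ and $n_1\le d/2$. Cutting the matrices into square blocks of side $N^{n_1}$ computes the product in size
$$O\big(N^{\,n_2+n_3+(\omega-2)n_1+\varepsilon}\big)=O\big(N^{\omega d/2+\varepsilon}\big).$$
Summing over the states gives the claim. ∎
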